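# Attaining the optimal-weight variance in varying-coefficient expectile models without a volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie, Zhou and Wan (2014) derived a normal limit for the local linear asymmetric least squares estimator in a varying-coefficient expectile model with α-mixing data. Its covariance matrix grows with the variability of volatility and can be infinite for GARCH returns. This paper constructs a reweighted estimator that has the same leading bias and the covariance matrix of the best infeasible weighting. The weights are learned from the data, and no model or smoothness is assumed for volatility. The limit theorem holds at almost every value of the effect modifier. It requires stationarity, finite information and slightly more than two moments of a rescaled error. If the expectile is conditional on the current risk factors, we assume α-mixing and a bound on cross moments. If it is conditional on the whole past, ergodicity and a conditional density for the effect modifier can replace these two assumptions. Volatility may then depend on infinitely many lags, and returns may have infinite variance. In this second case, under two further boundedness conditions, we prove a matching lower bound.

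**Key words:** asymmetric least squares, efficiency bound, ergodicity, expectile, exponential weighting, local linear smoothing, value at risk, varying-coefficient model

## 1 Introduction

Expectile-based value at risk (EVaR) responds to the size of losses as well as to their frequency (Newey and Powell, 1987; Kuan et al., 2009). Building on Yao and Tong (1996), Xie et al. (2014) modeled it as a linear combination of risk factors whose coefficients change with an effect modifier. Their main result, Theorem 2, states that the local linear asymmetric least squares (ALS) estimator is asymptotically normal under α-mixing. Related theory has been given for partially varying coefficients (Cai et al., 2018), for streams of independent data (Dong et al., 2026), and for kernel and sieve M-regression with time series (Kong et al., 2010; Luo and Zhou, 2026). An unweighted ALS criterion, however, treats calm and turbulent days alike, although calm days are much more informative about the coefficients.

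The form of the ideal weight is known from Godambe (1985), Hansen (1985) and Chamberlain (1987). The difficulty is to estimate it. For Euclidean parameters this was done by Robinson (1987) and Newey (1993) with independent data, by Wefelmeyer (1996) for Markov chains, and by Komunjer and Vuong (2010) for quantiles of mixing series. Shen et al. (2014) reweighted a semi-varying-coefficient mean regression by an estimated variance function. These methods estimate a function of a fixed number of variables, whereas even GARCH(1,1) volatility depends on the infinite past. The self-weighting of Ling (2005) copes with heavy tails, but its weights are fixed in advance and are generally not optimal.

This paper improves the theorem of Xie et al. (2014) by changing the weights in their criterion. We assume stationarity, finite information and a moment of order δ > 2 for a rescaled error, together with standard smoothing and identification conditions. We obtain three results, each at almost every value of the effect modifier.

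1. In their model, under their mixing rate and a cross-moment bound, the new estimator has the same leading bias and the covariance matrix of the ideal weighting.
2. If the expectile is correctly specified given the whole past, the estimator matches the ideal weighting based on the whole past. Mixing can then be replaced by ergodicity and a conditional density for the effect modifier.
3. In the latter model, under two boundedness conditions, no regular estimator has a smaller covariance matrix.

To our knowledge, the infinite-past bound has not previously been attained in this model without a specification of volatility, even for the conditional mean.

The construction borrows two ideas. The ideal weight minimizes a quadratic criterion that can be evaluated from residuals. Criteria of this type appear in Cox (1985) and Newey (1993), and Young and Shah (2024) learn weights from a related one. Exponential weighting of a countable set of rules then competes with each rule along every sample path, as in the universal prediction of ergodic series (Algoet, 1994; Györfi and Lugosi, 2002). This is why no rate in the ergodic theorem is needed.

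Section 2 sets out the model and the estimator. Section 3 gives the limit theory and a variance estimator, and Section 4 treats GARCH errors. The assumptions and proofs are collected in the Appendix.

## 2 Model Specification and Estimation

### 2.1 Model Framework and a Weighted ALS Approach

Let $W_t=(Y_t,X_t,U_t)$, $t\in\mathbb Z$, be strictly stationary. Here $Y_t$ is a return, $X_t\in\mathbb R^p$ contains risk factors, possibly lagged returns, and $U_t$ is a scalar effect modifier with density $f$. Fix $\theta\in(0,1)$ and put

$$w(z)=2|\theta-1\{z\le0\}|,\qquad Q(z)=\tfrac12w(z)z^2,\qquad \psi(z)=Q'(z)=w(z)z .$$

The model says that the $\theta$-expectile of $Y_t$, given an information vector $S_t$, is $X_t^\top a(U_t)$:

$$Y_t=X_t^\top a(U_t)+\varepsilon_t,\qquad E\{\psi(\varepsilon_t)\mid S_t\}=0. \tag{2.1}$$

We consider two choices of $S_t$.

- The *static model* has $S_t=(X_t,U_t)$. It is the model of Xie et al. (2014).
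- The *dynamic model* has $S_t=(X_t,U_t,W_{t-1},W_{t-2},\dots)$. This is a stronger restriction, which says that $X_t^\top a(U_t)$ is the correct one-step EVaR forecast.

To allow heavy tails we use a self-weight in the manner of Ling (2005). Fix an integer $k_0\ge0$, with $k_0=0$ in the static model, and suppose that $k_0$ presample returns are observed. Let

$$R_t=1+|X_t|+\sum_{i=1}^{k_0}|Y_{t-i}|,\qquad (y_t,x_t,e_t)=(Y_t,X_t,\varepsilon_t)/R_t .$$

Then $|x_t|\le1$ and $\psi(e_t)=\psi(\varepsilon_t)/R_t$. Since $R_t$ is a function of $S_t$, conditional moments of $\varepsilon_t$ given $S_t$ are well defined whenever $e_t$ has the corresponding moments. Define

$$g_t=E\{w(\varepsilon_t)\mid S_t\},\qquad \sigma_t^2=E\{\psi(\varepsilon_t)^2\mid S_t\},\qquad \Omega(u)=E\Big(\frac{g_t^2}{\sigma_t^2}X_tX_t^\top\,\Big|\,U_t=u\Big). \tag{2.2}$$

With $s_t=\sigma_t/R_t$, the ideal weight for the rescaled data is $\omega_t^*=g_t/s_t^2$.

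Fix a point $u$, a kernel $K$ and a bandwidth $h$. Write

$$n=Th,\qquad V_t=(U_t-u)/h,\qquad K_t=K(V_t),\qquad I_t=1\{|V_t|\le1\}.$$

Our estimator $\widehat\beta=(\widehat a^\top,\widehat a_{(1)}^\top)^\top$ of $\beta_0=(a(u)^\top,a'(u)^\top)^\top$ minimizes the convex function

$$\sum_{t=m+1}^T K_t\,\widehat\omega_t\,Q\big(y_t-x_t^\top\{a_{(0)}+a_{(1)}(U_t-u)\}\big) \tag{2.3}$$

over $(a_{(0)},a_{(1)})$, where $m$ and $\widehat\omega_t$ are defined next. Whenever a minimizer is not unique, any measurable choice may be used.

### 2.2 An Algorithm for Computing the Weights

List the functions $\min\{M,\max(0,P)\}$, where $M$ is a positive integer and $P$ is a polynomial with rational coefficients in finitely many coordinates of $S_t$. Call them $\omega_1,\omega_2,\dots$, and write $\omega_{jt}=\omega_j(S_t)$. By inserting copies of the constant 1, arrange that $\omega_j\le j$ and that $\omega_j$ uses at most $j$ lags.

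For every finite Borel measure, this list is dense among the nonnegative functions in $L^2$. Indeed, bounded continuous functions of finitely many coordinates are dense, and polynomials approximate them uniformly on compact sets.

Put

$$N=\min(n,1/h),\qquad J=\lceil\log N\rceil,\qquad m=\lfloor T/J\rfloor,\qquad \eta=J/n .$$

*Step 1.* Let $\widetilde a$ minimize $\sum_{t=1}^m I_tQ(y_t-x_t^\top a_{(0)})$. Put $r_t=y_t-x_t^\top\widetilde a$ for $t>m$.

*Step 2.* With $w_J(z)=J\{\psi(z+1/J)-\psi(z)\}$, give a weight $\omega\ge0$ the loss

$$L_t(\omega)=I_t|x_t|^2\{\omega^2\psi(r_t)^2-2\omega\,w_J(r_t)\}.$$

*Step 3.* Let $\mathcal T_t=\{m+1,\dots,t-1\}$ in the dynamic model and $\mathcal T_t=\{m+1,\dots,T\}$ in the static model. Set

$$\widehat\omega_t=\sum_{j=1}^J\pi_{jt}\,\omega_{jt},\qquad \pi_{jt}\propto\exp\Big\{-\eta\sum_{i\in\mathcal T_t}L_i(\omega_{ji})\Big\},\qquad \sum_{j=1}^J\pi_{jt}=1. \tag{2.4}$$

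## 3 Asymptotic Properties and Variance Estimation

### 3.1 Asymptotic Properties

Let $\mu_2=\int v^2K(v)\,dv$ and $\nu_l=\int v^lK(v)^2dv$, and put

$$\Sigma^*(u)=\operatorname{diag}(\nu_0,\ \nu_2/\mu_2^2)\otimes\{f(u)\Omega(u)\}^{-1}.$$

The results hold at *regular points* of the interval $\mathcal U$ on which $a$ is smooth. These are defined in the Appendix, mainly as Lebesgue points of certain conditional moments. Almost every $u\in\mathcal U$ with $f(u)>0$ is regular, and the set of regular points does not depend on $K$ or $h$.

**Theorem 1** (*Consistency and Asymptotic Normality*). *Let (2.1) and conditions (A.1)–(A.5) of the Appendix hold. In particular, either the data satisfy the mixing and cross-moment condition (M), or the model is dynamic and the data satisfy the ergodicity condition (E). Let $H=\operatorname{diag}(1,h)\otimes \mathrm{Id}_p$. At every regular point $u$ we have $H(\widehat\beta-\beta_0)\to0$ in probability, and*

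$$\sqrt{Th}\left[H(\widehat\beta-\beta_0)-\frac{h^2\mu_2}{2}\begin{pmatrix}a''(u)\\0\end{pmatrix}+o_p(h^2)\right]\xrightarrow{\mathcal L}N\{0,\Sigma^*(u)\}. \tag{3.1}$$

*The term $o_p(h^2)$ can be omitted if $Th^5=O(1)$.*

For a weight $\varpi=\varpi(S_t)\ge0$ applied to the original data, write

$$\Gamma_\varpi=E(\varpi gXX^\top\mid U=u),\qquad A_\varpi=E(\varpi^2\sigma^2XX^\top\mid U=u).$$

The limit in Theorem 2 of Xie et al. (2014) has the leading bias shown in (3.1), but has $\Gamma_1^{-1}A_1\Gamma_1^{-1}$ in place of $\Omega(u)^{-1}$.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that $A_\varpi$ is finite and $\Gamma_\varpi$ is finite and nonsingular. Then, with $v^{\otimes2}=vv^\top$,*

$$\Gamma_\varpi^{-1}A_\varpi\Gamma_\varpi^{-1}-\Omega^{-1}=E\Big\{\Big(\varpi\sigma\,\Gamma_\varpi^{-1}X-\frac g\sigma\,\Omega^{-1}X\Big)^{\otimes2}\,\Big|\,U=u\Big\}\ \ge\ 0. \tag{3.2}$$

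*For $\varpi=1$, the difference vanishes only if, given $U=u$, the ratio $\sigma^2/g$ takes at most $p$ values on $\{X\ne0\}$.*

We next compare $\widehat\beta$ with estimators that need not be of ALS type. For a function $b:[-1,1]\to\mathbb R^p$, let

$$\Lambda(b)=\begin{pmatrix}\int K(v)b(v)\,dv\\ \mu_2^{-1}\int vK(v)b(v)\,dv\end{pmatrix}$$

be the intercept and slope of its $K$-weighted least squares line. Up to $o(h^2)$, (3.1) centers $H\widehat\beta$ at $\Lambda\{a(u+h\,\cdot)\}$. Let $\mathcal B$ be the space of $C^2$ functions from $\mathbb R$ to $\mathbb R^p$ that vanish outside $[-1,1]$. For $b\in\mathcal B$ put

$$a_{T,b}(v)=a(v)+n^{-1/2}b\{(v-u)/h\},\qquad \beta_T(b)=\Lambda\{a_{T,b}(u+h\,\cdot)\}.$$

**Theorem 2** (*Efficiency*). *Consider the dynamic model under (A.1)–(A.5) and the boundedness condition (A.6). Let $u$ be regular and $Th^5=O(1)$. There are laws $P_{T,b}$, $b\in\mathcal B$, with $P_{T,0}$ the true law, that have the following properties.*

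*(a) For large $T$, under $P_{T,b}$ the conditional expectile of $Y_t$ given $S_t$ is $X_t^\top a_{T,b}(U_t)$ for $1\le t\le T$. Only the conditional laws of these $Y_t$ are changed, by density factors that tend uniformly to one.*

*(b) Call an estimator $\check\beta$ regular if $\sqrt n\{H\check\beta-\beta_T(b)\}$ has a limit law under $P_{T,b}$ that does not depend on $b$. Every such limit law is the convolution of $N\{0,\Sigma^*(u)\}$ with a probability measure.*

*(c) The estimator $\widehat\beta$ is regular, with limit law $N\{0,\Sigma^*(u)\}$.*

**Remark 1.** The mixing rate in (M) is that of Xie et al. (2014). Their requirement $Th^2\to\infty$ and their further link between $h$ and the mixing rate are not used. In the static model, their bounded conditional density and $E|X|^2<\infty$ imply the first and last parts of (A.3). The $\delta$-th moment and the cross-moment bound are not in their list of assumptions. Conditions of this kind are used by Cai et al. (2000) for the conditional mean.

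**Remark 2.** For independent data, the static and dynamic models have the same $\Omega$, and the alternatives in Theorem 2 keep the data independent. Thus the static covariance matrix also cannot be lowered by a regular estimator when the data are independent and (A.6) holds.

**Remark 3.** The results are for a fixed level $\theta$, a fixed point and a fixed process. We claim no rate of convergence in (3.1).

### 3.2 Variance Estimation

The two matrices of the usual sandwich formula coincide at the ideal weight, so only one has to be estimated. Let

$$\widehat G=\frac1n\sum_{t=m+1}^TK_t\,\widehat\omega_t\,w(y_t-x_t^\top\widehat a)\,x_tx_t^\top .$$

**Corollary 2.** *Under the conditions of Theorem 1, $\widehat G\to f(u)\Omega(u)$ in probability. If also $Th^5\to0$, then for every fixed $x\ne0$ the estimated EVaR satisfies*

$$\frac{\sqrt{Th}\;x^\top\{\widehat a-a(u)\}}{(\nu_0\,x^\top\widehat G^{-1}x)^{1/2}}\xrightarrow{\mathcal L}N(0,1).$$

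## 4 An Example with GARCH Errors

Let $\zeta_t$ be i.i.d. with a bounded density, $\theta$-expectile zero and $E|\zeta_t|^3<\infty$. Take $c_0,c_1,c_2>0$ with $E\log(c_1\zeta_t^2+c_2)<0$. Let

$$\varepsilon_t=\tau_t\zeta_t,\qquad \tau_t^2=c_0+c_1\varepsilon_{t-1}^2+c_2\tau_{t-1}^2$$

be the stationary solution (Nelson, 1990). Let $U_t$ be an ergodic stationary Gaussian process with positive one-step prediction variance, independent of $(\zeta_t)$. One possible choice is long-memory fractional Gaussian noise, which is not α-mixing. Consider

$$Y_t=a_1(U_t)+a_2(U_t)Y_{t-1}+\varepsilon_t,\qquad X_t=(1,Y_{t-1})^\top,$$

where $a_1,a_2\in C^2$, $a_1$ is bounded and $\sup|a_2|<\sqrt{c_2}$.

We have $\tau_t^2=\sum_{i\ge0}c_2^i(c_0+c_1\varepsilon_{t-1-i}^2)$. Backward substitution therefore gives a stationary solution with $|X_t|\le C\tau_t$. The dynamic model holds with constant $g_t$ and $\sigma_t^2=\tau_t^2E\psi(\zeta_0)^2$, and (A.4), (A.6) and (E) are satisfied.

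For (A.3), take $k_0=4$. Then $|\varepsilon_{t-i}|\le CR_t$ for $i=1,2,3$, and

$$\tau_t^2\le C\Big(1+\sum_{i=1}^3\varepsilon_{t-i}^2\Big)+\tau_{t-3}^2,\qquad \sum_{i=1}^3\varepsilon_{t-i}^2\ge c_2^2\,\tau_{t-3}^2\sum_{i=1}^3\zeta_{t-i}^2 .$$

Hence $\tau_t/R_t\le C+C(\sum_{i=1}^3\zeta_{t-i}^2)^{-1/2}$. This bound has all moments of order below 3, because the density of $\zeta_t$ is bounded. So (A.3) holds, and Theorems 1 and 2 apply.

When $c_1E\zeta_0^2+c_2\ge1$, we have $E\tau_t^2=\infty$. The matrix $A_1$ in the theorem of Xie et al. (2014) is then infinite, while (3.1) remains valid. In the version with $X_t\equiv1$ and no lagged return, the ratio of their asymptotic variance to ours is $E(\tau_t^2)E(\tau_t^{-2})$. It exceeds one, and it diverges as $c_1$ increases to the integrated GARCH boundary.

## Appendix: Assumptions and proofs of technical results

**Assumptions:**

(A.1) $U$ has a density $f$, and $a$ is twice continuously differentiable on an open interval $\mathcal U$.

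(A.2) $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$. The bandwidth satisfies $h\to0$ and $Th\to\infty$.

(A.3) $P(\varepsilon_0=0)=0$; $E|e_0|^\delta<\infty$ for some $\delta>2$; and $E(|X_0|^2/\sigma_0^2)<\infty$.

(A.4) $E(x_0x_0^\top\mid U_0)$ is almost surely positive definite.

(A.5) At least one of the following holds.

- (M) $(W_t)$ is α-mixing with $\sum_ll^c\alpha(l)^{1-2/\delta}<\infty$ for some $c>1-2/\delta$. For all $l\ge1$ and all intervals $B\subset\mathcal U$,
$$E[(1+|e_0|)(1+|e_l|)1\{U_0\in B,\,U_l\in B\}]\le C|B|^2 .$$
- (E) The model is dynamic and $(W_t)$ is ergodic. For some $l_0\ge1$, $U_0$ has a conditional density given $\mathcal F_{-l_0}$, where $\mathcal F_t=\sigma(W_i:i\le t)$.

(A.6) (For Theorem 2 only.) Almost surely, $|X_0|\le C\sigma_0$ and $E\{|\psi(\varepsilon_0)|^\delta\mid S_0\}\le C\sigma_0^\delta$.

**Regular points.** We omit the time index 0. Let $P_v$ be a regular conditional law of the process given $U=v$, with expectation $E_v$. Consider the countable families

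$$\Phi_1=\{xx^\top,\ \ \omega_jw(e)xx^\top,\ \ \omega_j^2\psi(e)^2xx^\top:\ j\ge1\},$$

$$\Phi_2=\{1,\ \ |e|^\delta,\ \ |x|^2/s^2,\ \ |x|^2s^2(\omega_j-\omega^*)^2,\ \ (1+|x|^2/s^2)1\{|e|\le1/j\}:\ j\ge1\}.$$

Their members are integrable by (A.3). A point $u\in\mathcal U$ with $f(u)>0$ is *regular* if the following hold.

(R1) For each $\phi\in\Phi_1\cup\Phi_2$, $E_u|\phi|<\infty$ and $u$ is a Lebesgue point of $v\mapsto f(v)E_v\phi$. Continuity at $u$ is sufficient for the latter.

(R2) $P_u(e=0)=0$, $E_u(xx^\top)$ is positive definite, and under $P_u$ the conditional means of $w(e)$ and $\psi(e)^2$ given $S$ are $g$ and $s^2$.

(R3) (Only when (E) is used.) For $\phi\in\Phi_1$ and $i\ge1$, let $p_{\phi,i}(v)$ be a jointly measurable density of the random measure $B\mapsto E[\phi1\{|e|\le i,\,U\in B\}\mid\mathcal F_{-l_0}]$. Then $p_{\phi,i}(u)$ is integrable, and
$$h^{-1}\int_{u-h}^{u+h}E|p_{\phi,i}(v)-p_{\phi,i}(u)|\,dv\to0\qquad(h\to0).$$

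Each condition holds almost everywhere on $\{f>0\}$. For (R1) this is Lebesgue's differentiation theorem. For (R3) it is the same theorem for Bochner integrable functions with values in $L^1(P)$. For (R2), note that $U$ is a function of $S$ and test the identities on a countable generating algebra.

Fix a regular point $u$, and abbreviate $f=f(u)$ and $\Omega=\Omega(u)$. The matrix $\Omega$ is finite and positive definite. Conditions (R1) and (R2) give

$$E\{I_0(1+|e|^\delta+|x|^2/s^2)\}=O(h), \tag{P.1}$$

$$\lim_{\tau\downarrow0}\ \limsup_{h\to0}\ h^{-1}E[I_0(1+|x|^2/s^2)1\{|e|\le\tau\}]=0. \tag{P.2}$$

Put $D_j=E_u\{|x|^2s^2(\omega_j-\omega^*)^2\}$. By the density property in Section 2.2, there is a sequence $\mathcal J$ of indices along which $D_j\to0$. By (R2) and the Cauchy–Schwarz inequality, along $\mathcal J$,

$$\Gamma^{(j)}:=E_u\{\omega_jw(e)xx^\top\}\to\Omega,\qquad A^{(j)}:=E_u\{\omega_j^2\psi(e)^2xx^\top\}\to\Omega. \tag{P.3}$$

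We use the following terms.

- An array $\xi_{T,j}$ is *small* if, for every $\tau>0$, $\limsup_TP(|\xi_{T,j}|>\tau)\to0$ along $\mathcal J$.
- A sequence is *negligible* if it is $O_p(N^{-\kappa})$ for some $\kappa>0$. It stays negligible when multiplied by a power of $J$.
- A *window function* is a bounded measurable function that vanishes outside $[-1,1]$.

Unless indicated otherwise, sums over $t$ run over $m<t\le T$. For a sequence of weights $\omega=(\omega_t)$ and an $\mathbb R^p$-valued window function $b$, define

$$Z(b,\omega)=n^{-1/2}\sum_tb(V_t)^\top x_t\,\omega_t\,\psi(e_t),\qquad \|\omega\|_T^2=n^{-1}\sum_tI_t|x_t|^2s_t^2\omega_t^2 .$$

In the dynamic model, the fields $\sigma(S_t)$ increase, $e_t$ is $\sigma(S_{t+1})$-measurable, and $\widehat\omega_t$ is $\sigma(S_t)$-measurable. Hence $Z(b,\omega_j)$, $Z(b,\omega^*)$ and $Z(b,\widehat\omega)$ are sums of martingale differences.

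**Lemma A.1.** *Assume (A.1)–(A.5).*

*(i) Under (M), fix $i\ge0$. Let $c_l$ be the supremum of $|\operatorname{Cov}(F,G)|$ over complex $F$ measurable with respect to $(W_t)_{t\le0}$ and $G$ measurable with respect to $(W_t)_{t\ge l-i}$, subject to $|F|\le(1+|e_0|)I_0$ and $|G|\le(1+|e_l|)I_l$. Then $\sum_{l\ge1}c_l=O(h^{1+\kappa})$ for some $\kappa>0$.*

*(ii) If $T'h\to\infty$, $k$ is a scalar window function and $\phi\in\Phi_1$, then*
$$\frac1{T'h}\sum_{t=1}^{T'}k(V_t)\phi_t\to fE_u\phi\int k\qquad\text{in probability}.$$

*(iii) For fixed $j$, $Z(b,\omega_j)\xrightarrow{\mathcal L}N(0,f\int b^\top A^{(j)}b)$.*

**Proof of Lemma A.1.** (i) The cross-moment bound and (P.1) give $c_l\le Ch^2$. Davydov's inequality, $|\operatorname{Cov}(F,G)|\le C\alpha^{1-2/\delta}\|F\|_\delta\|G\|_\delta$ (Hall and Heyde, 1980, Appendix III), gives $c_l\le Ch^{2/\delta}\alpha(l-i)^{1-2/\delta}$ for $l>i$. Hence, for every integer $M\ge1$,

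$$\sum_lc_l\le C(M+i)h^2+Ch^{2/\delta}M^{-c}.$$

Take $\kappa=(c-1+2/\delta)/(1+c)$ and $M=\lceil h^{\kappa-1}\rceil$.

(ii) The expectation converges to the stated limit by (R1). By (P.1), replacing $\phi_t$ with $\phi_t1\{|e_t|\le i\}$ changes the average by $O(i^{2-\delta})$ in $L^1$. It therefore suffices to show that the average of $F_t=k(V_t)\phi_t1\{|e_t|\le i\}$ concentrates at its mean.

Under (M), $F_t$ is bounded and uses finitely many lags. Part (i) then shows that each entry of the average has variance $O\{1/(T'h)\}$.

Under (E) we use a martingale decomposition, as in Wu and Mielniczuk (2002) and Laïb and Louani (2010). The variables $F_t-E(F_t\mid\mathcal F_{t-l_0})$ have second moments $O(h)$ and are uncorrelated at lags $l_0$ and above. Their contribution thus vanishes in $L^2$. By (R3), $h^{-1}E(F_t\mid\mathcal F_{t-l_0})$ differs by $o(1)$ in $L^1$, uniformly in $t$, from $\int k$ times the time shift of $p_{\phi,i}(u)$. The $L^1$ ergodic theorem applies to this last sequence, which does not depend on $h$.

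(iii) Let $\xi_t$ be the summands of $Z(b,\omega_j)$. They have mean zero, and $\sum_tE|\xi_t|^\delta=O(n^{1-\delta/2})\to0$. By (R1) and (ii), both $\sum_tE\xi_t^2$ and $\sum_t\xi_t^2$ converge to the stated variance.

In the dynamic model, apply the martingale central limit theorem: if $E\max_t\xi_t^2\to0$ and $\sum_t\xi_t^2$ tends in probability to a constant, the sum is asymptotically normal with that variance (Hall and Heyde, 1980, Theorem 3.2).

In the static model we use the dependent Lindeberg method (see Bardet et al., 2008). Put $G_t=\exp(\mathrm i\xi_t)-1$ and $\Pi_t=\prod_{m<l\le t}(1+G_l)$. Since $\Pi_{t-1}=1+\sum_{m<l<t}\Pi_{l-1}G_l$,

$$|E\Pi_t-E\Pi_{t-1}\,E(1+G_t)|=\Big|\sum_{m<l<t}\operatorname{Cov}(\Pi_{l-1}G_l,G_t)\Big|\le\frac Cn\sum_lc_l ,$$

where the covariance is bilinear. Summing over $t$ shows that $E\Pi_T$ differs by $O(h^\kappa)$ from its value for independent summands. The same holds for every multiple of $b$, so Lyapunov's theorem gives the result. □

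Let $L_t^0$ denote the loss $L_t$ with $e_t$ in place of $r_t$.

**Lemma A.2.** *Under (A.1)–(A.5), the following are negligible:*
$$\rho=\max_{m<t\le T}I_t|r_t-e_t|\qquad\text{and}\qquad n^{-1}\sum_t\sup_{0\le\omega\le J}|L_t(\omega)-L_t^0(\omega)| .$$

**Proof of Lemma A.2.** Let $\theta_0=\min(\theta,1-\theta)$. For all real $z$ and $d$,

$$\psi(z+d)=\psi(z)+\bar w\,d,\qquad 2\theta_0\le\bar w\le2,\qquad \bar w=w(z)\ \text{ if }|z|>|d|, \tag{P.4}$$

where $\bar w=\int_0^1w(z+vd)\,dv$. The first-order condition for $\widetilde a$ therefore reads

$$\Big(\sum_{t=1}^mI_t\bar w_tx_tx_t^\top\Big)\{\widetilde a-a(u)\}=\sum_{t=1}^mI_tx_t\psi(e_t)+\sum_{t=1}^mI_t\bar w_tx_tx_t^\top\{a(U_t)-a(u)\}.$$

We have $mh\sim n/J\to\infty$. By Lemma A.1(ii), the smallest eigenvalue on the left exceeds a fixed positive multiple of $mh$ with probability tending to one. The first sum on the right is $O_p(\sqrt{mh})$, by the martingale property or by Lemma A.1(i). The second is $O_p(mh^2)$. Thus $\rho=O_p(h+\sqrt{J/n})$.

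The function $w_J$ is $2J$-Lipschitz. On $\{\rho\le1\}$, the $t$-th supremum in the statement is therefore at most $CJ^2\rho(1+|e_t|)I_t$. Now use (P.1). □

**Lemma A.3.** *Under (A.1)–(A.5), $\|\widehat\omega-\omega_j\|_T$ and $Z(b,\widehat\omega)-Z(b,\omega_j)$ are small.*

**Proof of Lemma A.3.** Put $g_t^\circ=E\{w_J(e_t)\mid S_t\}$ and $\omega_t^\circ=g_t^\circ/s_t^2$. For a bounded $\sigma(S_t)$-measurable $\omega$,

$$E\{L_t^0(\omega)\mid S_t\}=I_t|x_t|^2s_t^2(\omega-\omega_t^\circ)^2-I_t|x_t|^2(g_t^\circ/s_t)^2 . \tag{P.5}$$

By (P.4), $(g_t^\circ-g_t)^2\le4P(|e_t|\le1/J\mid S_t)$. Hence (P.2) gives $E\|\omega^\circ-\omega^*\|_T^2\to0$, and (R1) gives

$$\limsup_TE\|\omega_j-\omega^\circ\|_T^2\le2fD_j . \tag{P.6}$$

Fix $j$, and take $T$ large enough that $J\ge j$.

*The dynamic model.* We use the standard potential argument for exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Let $\bar L_t=\sup_{0\le\omega\le J}|L_t(\omega)|$ and $q=\min(\delta/2,2)$. Let $\mathcal W_t$ be the normalizing sum in (2.4), so that $\mathcal W_{m+1}=J$.

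For a random variable $F$ with $|F|\le M$,

$$\log E\exp(-F)+EF\le\min(M^2/2,\,2M)\le2M^q .$$

The first bound in the minimum is Hoeffding's lemma, and the second is immediate. Apply this under the probabilities $(\pi_{it})_{i\le J}$ and use the convexity of $L_t$ to obtain

$$\log(\mathcal W_{t+1}/\mathcal W_t)\le-\eta L_t(\widehat\omega_t)+2(\eta\bar L_t)^q .$$

Since $\log\mathcal W_{T+1}\ge-\eta\sum_tL_t(\omega_{jt})$, it follows that

$$\sum_t\{L_t(\widehat\omega_t)-L_t(\omega_{jt})\}\le\frac{\log J}{\eta}+2\eta^{q-1}\sum_t\bar L_t^q . \tag{P.7}$$

The first term on the right is $n(\log J)/J=o(n)$. On $\{\rho\le1\}$ we have $\bar L_t\le CJ^2(1+e_t^2)I_t$. So the second term is $O_p\{(J/n)^{q-1}J^{2q}n\}=o_p(n)$.

By Lemma A.2, we may replace $L_t$ with $L_t^0$ on the left of (P.7) at a cost of $o_p(n)$. We may then replace each summand with its conditional mean given $S_t$. Indeed, the difference is a martingale. For $1<q\le2$, Burkholder's inequality bounds its $q$-th absolute moment by a constant times the sum of those of its increments. That sum is $O(J^{2q}n)=o(n^q)$.

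Now (P.5) yields

$$\|\widehat\omega-\omega^\circ\|_T^2\le\|\omega_j-\omega^\circ\|_T^2+o_p(1).$$

The triangle inequality, (P.6) and Markov's inequality show that $\|\widehat\omega-\omega_j\|_T$ is small.

The martingale $Z(b,\widehat\omega)-Z(b,\omega_j)$ has predictable quadratic variation at most $C\|\widehat\omega-\omega_j\|_T^2$. Stopping it before that variation exceeds $\tau'$ gives

$$P\{|Z(b,\widehat\omega)-Z(b,\omega_j)|>\tau\}\le\tau'/\tau^2+P(C\|\widehat\omega-\omega_j\|_T^2>\tau').$$

As $\tau'>0$ is arbitrary, this difference is small too.

*The static model.* Here $\pi_{it}=\pi_i$ does not depend on $t$. Define the deterministic quantities

$$C_i=\eta\sum_tEL_t^0(\omega_{it}),\qquad \bar\pi_i\propto\exp(-C_i),$$

and the weight function $\bar\omega=\sum_{i\le J}\bar\pi_i\omega_i$.

Split $L_t^0(\omega_{it})$ according to whether $e_t^2\le n^{1/4}$. Apply Lemma A.1(i) to the first part and (P.1) to the second. Uniformly in $i\le J$, this gives

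$$n^{-1}E\Big|\sum_t\{L_t^0(\omega_{it})-EL_t^0(\omega_{it})\}\Big|\le CJ^2\big(n^{-1/4}+n^{-(\delta-2)/8}\big).$$

Together with Lemma A.2, this shows that $\max_{i\le J}|\eta\sum_tL_t(\omega_{it})-C_i|$ is negligible. Hence so is $\sum_i|\pi_i-\bar\pi_i|$.

Uniformly in $i\le J$, we have $E\|\omega_i\|_T^2\le CJ^2$ and, by Lemma A.1(i), $EZ(b,\omega_i)^2\le CJ^2$. Consequently $\|\widehat\omega-\bar\omega\|_T$ and $Z(b,\widehat\omega)-Z(b,\bar\omega)$ are negligible.

Next,

$$\sum_i\bar\pi_iC_i=-\log\sum_i\exp(-C_i)-\sum_i\bar\pi_i\log\bar\pi_i\le C_j+\log J .$$

Divide by $\eta n=J$, and use convexity and (P.5). This gives

$$E\|\bar\omega-\omega^\circ\|_T^2\le E\|\omega_j-\omega^\circ\|_T^2+o(1).$$

By (P.6), $\limsup_TE\|\bar\omega-\omega_j\|_T^2\le8fD_j$. Finally, Lemma A.1(i) gives

$$E\{Z(b,\bar\omega)-Z(b,\omega_j)\}^2\le C\,E\|\bar\omega-\omega_j\|_T^2+CJ^2h^\kappa ,$$

and $J^2h^\kappa\to0$. Both assertions follow. □

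Lemmas A.1(iii) and A.3, together with (P.3), imply that

$$Z(b,\widehat\omega)\xrightarrow{\mathcal L}N\Big(0,\ f\int b^\top\Omega\,b\Big). \tag{P.8}$$

**Lemma A.4.** *Assume (A.1)–(A.5). Let $\rho_T=o_p(1)$, and let $\bar w_t\in[0,2]$ be random variables with $\bar w_t=w(e_t)$ whenever $I_t=1$ and $|e_t|>\rho_T$. Then, for every scalar window function $k$,*

$$n^{-1}\sum_tk(V_t)\,\widehat\omega_t\,\bar w_t\,x_tx_t^\top\to f\Omega\int k\qquad\text{in probability}.$$

**Proof of Lemma A.4.** Replacing $\widehat\omega_t$ with $\omega_{jt}$ changes the left side by at most

$$C\,\|\widehat\omega-\omega_j\|_T\Big(n^{-1}\sum_tI_t|x_t|^2/s_t^2\Big)^{1/2}.$$

This is small by Lemma A.3 and (P.1). For fixed $j$, replacing $\bar w_t$ with $w(e_t)$ then costs at most $Cjn^{-1}\sum_tI_t1\{|e_t|\le\rho_T\}$, which is $o_p(1)$ by (P.2). The remaining average tends to $f\Gamma^{(j)}\int k$ by Lemma A.1(ii). Now use (P.3). □

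**Proof of Theorem 1.** Let $z_t=(x_t^\top,V_tx_t^\top)^\top$ and $\Delta=H(\widehat\beta-\beta_0)$. By Lemma A.4,

$$\mathbf D_T:=n^{-1}\sum_tK_t\widehat\omega_tw(e_t)z_tz_t^\top\to\mathbf D:=\operatorname{diag}(1,\mu_2)\otimes f\Omega .$$

In particular, (2.3) is strongly convex with probability tending to one, and $n^{-1}\sum_tK_t\widehat\omega_t|x_t|^2=O_p(1)$.

Uniformly over $t$ with $I_t=1$,

$$B_t:=x_t^\top\{a(U_t)-a(u)-a'(u)(U_t-u)\}=\tfrac12h^2V_t^2\,x_t^\top a''(u)+o(h^2)|x_t| .$$

Apply (P.4) with $d=B_t-z_t^\top\Delta$. The first-order condition for (2.3) becomes

$$\Big(n^{-1}\sum_tK_t\widehat\omega_t\bar w_tz_tz_t^\top\Big)\Delta=n^{-1/2}\,\Xi+n^{-1}\sum_tK_t\widehat\omega_t\bar w_tz_tB_t , \tag{P.9}$$

where $\Xi=n^{-1/2}\sum_tK_t\widehat\omega_tz_t\psi(e_t)$. Taking $b(v)=K(v)(\lambda_1+v\lambda_2)$ in (P.8) shows that

$$\Xi\xrightarrow{\mathcal L}N\{0,\ \operatorname{diag}(\nu_0,\nu_2)\otimes f\Omega\}.$$

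The matrix on the left of (P.9) is at least $\theta_0\mathbf D_T$, and the last term is $O_p(h^2)$. Thus $\Delta=O_p(n^{-1/2}+h^2)$, which proves consistency.

Because $|x_t|\le1$, Lemma A.4 now applies to these $\bar w_t$ with $\rho_T=C(h^2+|\Delta|)$. The matrix in (P.9) therefore tends to $\mathbf D$. By the symmetry of $K$, the last term equals

$$\tfrac12h^2\begin{pmatrix}\mu_2f\Omega\,a''(u)\\0\end{pmatrix}+o_p(h^2).$$

Hence

$$\Delta=\frac{h^2\mu_2}2\begin{pmatrix}a''(u)\\0\end{pmatrix}+n^{-1/2}\mathbf D^{-1}\Xi+o_p(h^2)+o_p(n^{-1/2}), \tag{P.10}$$

and (3.1) follows. □

**Proofs of Corollaries 1 and 2.** Expand the square in (3.2). Each cross product has conditional mean $\Omega^{-1}$, which gives the identity. If the difference vanishes for $\varpi=1$, then $\Gamma_1\Omega^{-1}X=(\sigma^2/g)X$ almost surely under $P_u$. So $\sigma^2/g$ is an eigenvalue of $\Gamma_1\Omega^{-1}$ on $\{X\ne0\}$.

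The convergence of $\widehat G$ follows from Lemma A.4 with $\rho_T=|\widehat a-a(u)|+Ch$. Theorem 1 and Slutsky's theorem give the rest of Corollary 2. □

**Proof of Theorem 2.** *Construction of the alternatives.* Put $d_t=n^{-1/2}x_t^\top b(V_t)$ and $\chi_t=\psi(e_t)/s_t$. Clip $\chi_t$ to $[-n^{1/4},n^{1/4}]$, subtract the conditional mean given $S_t$, and call the result $\varphi_t$. By (A.6),

$$|d_t|/s_t\le Cn^{-1/2}I_t,\qquad E\{(\varphi_t-\chi_t)^2\mid S_t\}\le Cn^{-(\delta-2)/4}.$$

Since $\psi$ is 2-Lipschitz, it follows that

$$E\{\varphi_t\psi(e_t-d_t)\mid S_t\}=s_t\{1+o(1)\},$$

uniformly in $t$ and in the state. For large $T$ we may therefore define

$$\gamma_t=-\frac{E\{\psi(e_t-d_t)\mid S_t\}}{E\{\varphi_t\psi(e_t-d_t)\mid S_t\}} .$$

By (P.4), $\gamma_t=(d_t\bar g_t/s_t)\{1+o(1)\}$, where $0\le\bar g_t\le2$ and

$$|\bar g_t-g_t|\le2P(|e_t|\le Cn^{-1/2}\mid S_t).$$

In particular, $|\gamma_t\varphi_t|\le Cn^{-1/4}$.

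Let $P_{T,b}$ have density $\prod_{t=1}^T(1+\gamma_t\varphi_t)$ with respect to $P$ on $\mathcal F_T$. Each factor is positive and has conditional mean one given $S_t$. So the conditional law of $Y_t$ given $S_t$ is multiplied by $1+\gamma_t\varphi_t$. The presample law and the conditional law of $(X_t,U_t)$ given the past are unchanged. By the choice of $\gamma_t$,

$$E\{(1+\gamma_t\varphi_t)\psi(e_t-d_t)\mid S_t\}=0 .$$

This proves (a).

*Local asymptotic normality.* Let $\xi_t^*=d_tg_t\chi_t/s_t$, the $t$-th summand of $Z(b,\omega^*)$. The bounds above give

$$E\{(\gamma_t\varphi_t-\xi_t^*)^2\mid S_t\}\le Cn^{-1}I_t\{o(1)+P(|e_t|\le Cn^{-1/2}\mid S_t)\}.$$

By (P.2), $\sum_{t=1}^TE(\gamma_t\varphi_t-\xi_t^*)^2\to0$. Also $\sum_{t=1}^mE\xi_t^{*2}=O(1/J)$.

If $\xi_t$ denotes the summand of $Z(b,\omega_j)$, then (R1) gives $\limsup_T\sum_tE(\xi_t^*-\xi_t)^2\le CD_j$. This bound holds for every window function $b$, and all the variables involved are martingale differences. Put $\langle b,\tilde b\rangle=f\int b^\top\Omega\tilde b$. Lemmas A.1 and A.3 and (P.3) now show, for every window function $b$, that

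$$Z(b,\omega^*)=Z(b,\widehat\omega)+o_p(1),\qquad \sum_t\xi_t^{*2}\to\langle b,b\rangle\quad\text{in probability}. \tag{P.11}$$

Expanding the logarithm gives

$$\log\frac{dP_{T,b}}{dP}=Z(b,\omega^*)-\tfrac12\langle b,b\rangle+o_p(1). \tag{P.12}$$

By (P.8), (P.11) and linearity in $b$, the variables $Z(b,\omega^*)$ are jointly asymptotically normal with covariance $\langle\cdot,\cdot\rangle$.

*The bound.* We use the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) in the following form. Suppose that (P.12) and the joint normality just stated hold on an inner product space, and that $\sqrt n\{\beta_T(b)-\beta_T(0)\}$ converges to a continuous linear map $\Lambda(b)$. Then the limit law of every regular estimator has a centered normal convolution factor whose variance in direction $\lambda$ is the squared norm of the functional $\lambda^\top\Lambda$.

Here $\sqrt n\{\beta_T(b)-\beta_T(0)\}=\Lambda(b)$ exactly. For $\lambda=(\lambda_1^\top,\lambda_2^\top)^\top$,

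$$\lambda^\top\Lambda(b)=\langle b_\lambda,b\rangle,\qquad b_\lambda(v)=K(v)(f\Omega)^{-1}(\lambda_1+v\lambda_2/\mu_2).$$

Since $\mathcal B$ is dense in $L^2([-1,1];\mathbb R^p)$, the squared norm of this functional is $\langle b_\lambda,b_\lambda\rangle=\lambda^\top\Sigma^*(u)\lambda$. This proves (b).

Finally, (P.10), (P.11) and $Th^5=O(1)$ give

$$\sqrt n\,\lambda^\top\{H\widehat\beta-\beta_T(0)\}=Z(b_\lambda,\omega^*)+o_p(1).$$

By (P.12) and Le Cam's third lemma, under $P_{T,b}$ this converges to the normal law with mean $\langle b_\lambda,b\rangle=\lambda^\top\Lambda(b)$ and variance $\lambda^\top\Sigma^*(u)\lambda$. This proves (c). □
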